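\documentclass[aps]{revtex4-2}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}

\begin{document}

\title{An Elementary Proof of the Optimal Quantum Bound for Oracle Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A string hidden in a known set $C\subseteq\{0,1\}^n$ of size $M$ can be identified with
$O\left(\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\right)$ quantum queries to its bits.
Kothari proved this in 2014, and Taghavi simplified the proof in 2021. Both arguments
reorder the bits adaptively and end with an optimization problem that is bounded by linear
programming. We give a short, self-contained proof that needs neither step. The bits stay
in their natural order, and the bound comes from a single telescoping sum.
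\end{abstract}

\maketitle

\section{Introduction}

Let $C\subseteq\{0,1\}^n$ be a known set of $M$ strings. The oracle identification problem
OIP$(C)$ asks us to recover a hidden $x\in C$ from calls to the unitary
$\ket{j,b}\mapsto\ket{j,b\oplus x_j}$. Only these calls, the queries, are counted. An
algorithm solves OIP$(C)$ if, for every $x\in C$, it outputs $x$ with probability at least
$2/3$. All logarithms below are in base~$2$.

Following work of Ambainis et al.~\cite{AIK04,AIK07}, Kothari~\cite{Kot14} determined the
query complexity of the hardest set $C$ throughout the range $n<M\leq 2^n$. His upper bound
has three steps. First, a lemma of Heged\H{u}s~\cite{Heg95} supplies an order for the bits
and a guess for their values, and it is applied afresh after each wrong guess. Second, the
searches for the successive wrong guesses are combined by a composition theorem for the
filtered $\gamma_2$-norm, which yields an algorithm by~\cite{LMRSS11}. Third, the total
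cost $\sum_i\sqrt{m_i}$ is maximized subject to $\sum_i m_i\leq n$ and
$\prod_i\max\{2,m_i\}\leq M$, with the help of a linear program. Taghavi~\cite{Tag21},
whose proof is the simplest we know of, replaces the second step by a non-binary span
program~\cite{BT19} and keeps the other two.

Here we remove the first and third steps, and carry out the passage to a quantum algorithm
by elementary linear algebra. None of the results cited in this paper is needed to check
the proof.

\begin{theorem}\label{thm:main}
For every $C\subseteq\{0,1\}^n$ with $|C|=M\geq 2$, and in particular whenever
$n<M\leq 2^n$, there is a quantum algorithm that solves {\rm OIP}$(C)$ with at most
\begin{equation}
\left\lceil 30\sqrt{\frac{n\log M}{\log(n/\log M)+1}}\,\right\rceil
\end{equation}
queries.
\end{theorem}

For $M>n$ this matches the lower bound of~\cite{Kot14} up to a constant factor.

We place weights on the decision tree that reads $x$ from left to right. Quantum speedups
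of decision trees were studied by Lin and Lin~\cite{LL16}, and the weighted version is due
to Beigi and Taghavi~\cite{BT20} and to Cornelissen, Mande and Patro~\cite{CMP25}. Weights
computed from the sizes of subtrees are used in Appendix~B of~\cite{CMP25} to get the bound
$O(\sqrt{s\log s})$ for trees of size $s$. Paying for a step by the shrinking of the
candidate set is the halving argument of learning theory~\cite{Lit88}, and treating
balanced and unbalanced bits differently goes back to~\cite{AIK04,AIK07}. What we add is
the three-valued weighting of Lemma~\ref{lem:weight}, which gives the optimal bound in any
order of the bits.

\section{From weights to a quantum query algorithm}\label{sec:weights}

Write $x_{<j}=x_1\cdots x_{j-1}$ and $x_{\leq j}=x_1\cdots x_j$, so that $x_{<1}$ is the
empty string. A \emph{weighting} of $C$ assigns positive numbers $w_1(x),\dots,w_n(x)$ to
each $x\in C$ in such a way that
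\begin{equation}\label{eq:weighting}
w_j(x)\,w_j(y)=1\qquad\text{whenever $j$ is the first position at which $x,y\in C$ differ.}
\end{equation}

\begin{theorem}\label{thm:weights}
If $C$ has a weighting with $\sum_{j=1}^n w_j(x)\leq W$ for all $x\in C$, then
{\rm OIP}$(C)$ can be solved with $\lceil 6W\rceil$ queries.
\end{theorem}

One may think of $w_j(x)$ as the price of learning $x_j$ once $x_{<j}$ is known.
Classically, either answer costs $1$. The theorem lets us make one answer cheaper by any
factor, provided that the other becomes more expensive by the same factor. For the strings
of Hamming weight one, for instance, charging $1/\sqrt n$ for each $0$ and $\sqrt n$ for
the $1$ gives the $O(\sqrt n)$ bound of Grover search.

Up to the constant, Theorem~\ref{thm:weights} is a special case of the bound for weighted
decision trees in~\cite{BT20,CMP25}, and reciprocal weights already appear in Kothari's
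treatment of the first marked item~\cite{Kot14}. The vectors $\ket{v_x}$ below encode a
dual adversary solution~\cite{LMRSS11}, which we turn into an algorithm by the method of
Belovs and Yolcu~\cite{BY23,Yol22}.

\begin{proof}
Take a Hilbert space whose orthonormal basis consists of a vector $\ket{\bot}$ and one
vector $\ket u$ for each binary string $u$ of length $0\leq|u|\leq n$. Let $O_x$ multiply
$\ket u$ by $(-1)^{x_{|u|+1}}$ if $|u|<n$, and fix all other basis vectors. This operator
costs one query, with the answer qubit set to $\ket{-}$ in the first case and to $\ket{+}$
in the second. For $x\in C$ put
\begin{equation}
\ket{v_x}=\sum_{j=1}^n\sqrt{w_j(x)/2}\;\ket{x_{<j}}.
\end{equation}
For all $x,y\in C$ we have
\begin{equation}\label{eq:drop}
\ip{v_x}{v_y}-\bra{v_x}O_x^\dagger O_y\ket{v_y}
=\sum_{j:\ x_{<j}=y_{<j},\ x_j\neq y_j}\sqrt{w_j(x)\,w_j(y)}
=1-\delta_{xy}.
\end{equation}
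Indeed, the sum is empty if $x=y$, and otherwise its only term equals $1$
by~\eqref{eq:weighting}.

Let $T=\lceil 6W\rceil$, and for $t=0,\dots,T$ define the unnormalized vectors
\begin{equation}
\ket{\psi_x^t}=\sqrt{T-t}\,\ket{\bot}+\sqrt t\,\ket x+\ket{v_x}.
\end{equation}
By~\eqref{eq:drop}, for $t<T$,
\begin{equation}
\bra{\psi_x^t}O_x^\dagger O_y\ket{\psi_y^t}
=(T-t)+t\,\delta_{xy}+\ip{v_x}{v_y}-(1-\delta_{xy})
=\ip{\psi_x^{t+1}}{\psi_y^{t+1}}.
\end{equation}
Two families of vectors with the same inner products differ by a unitary. Hence there is a
unitary $U_t$, independent of $x$, with $U_tO_x\ket{\psi_x^t}=\ket{\psi_x^{t+1}}$ for all
$x\in C$. The $T$-query circuit $A_x=U_{T-1}O_x\cdots U_0O_x$ therefore satisfies
\begin{equation}\label{eq:circuit}
A_x\big(\sqrt T\,\ket\bot+\ket{v_x}\big)=\sqrt T\,\ket x+\ket{v_x}.
\end{equation}
The algorithm applies $A_x$ to $\ket\bot$ and measures in the given basis.
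By~\eqref{eq:circuit}, the probability of an outcome other than $x$ is at most
\[
\big\|A_x\ket\bot-\ket x\big\|^2
=\frac{\big\|\ket{v_x}-A_x\ket{v_x}\big\|^2}{T}
\leq\frac{4\ip{v_x}{v_x}}{T}\leq\frac{2W}{T}\leq\frac13.\qedhere
\]
\end{proof}

\section{Proof of the Main Theorem}

It remains to find a cheap weighting of $C$. The weight of an answer will depend only on
the fraction $p$ of the remaining candidates that give this answer. Rare answers are
expensive, nearly unanimous answers are cheap, and all others keep the classical price $1$.

\begin{lemma}\label{lem:weight}
For a real number $k\geq 2$, define $w$ on $(0,1]$ by
\begin{equation}
w(p)=\begin{cases}
k\log k & \text{if } p<1/k,\\
1 & \text{if } 1/k\leq p\leq 1-1/k,\\
1/(k\log k) & \text{if } p>1-1/k.
\end{cases}
\end{equation}
Then $w(p)\,w(1-p)=1$ for $0<p<1$, and for $0<p\leq1$,
\begin{equation}\label{eq:price}
w(p)\leq\frac{1}{k\log k}+k\log\frac1p.
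\end{equation}
\end{lemma}

\begin{proof}
Replacing $p$ by $1-p$ swaps the two outer cases and preserves the middle one, which gives
the identity. Both terms on the right of~\eqref{eq:price} are nonnegative, so it is enough
that one of them is at least $w(p)$. In the first case, $k\log(1/p)\geq k\log k$. In the
second, $k\log(1/p)\geq k(1-p)\geq1$. In the third, $w(p)$ is the first term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $N(u)$ be the number of strings in $C$ that begin with $u$. Fix $k\geq2$, and for
$x\in C$ put
\begin{equation}
p_j(x)=\frac{N(x_{\leq j})}{N(x_{<j})},\qquad w_j(x)=w\big(p_j(x)\big).
\end{equation}
If $x,y\in C$ first differ at position $j$, then $p_j(x)+p_j(y)=1$, so this is a weighting
by Lemma~\ref{lem:weight}. The product $p_1(x)\cdots p_n(x)$ telescopes to $1/M$, so
summing~\eqref{eq:price} over $j$ gives
\begin{equation}\label{eq:total}
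\sum_{j=1}^n w_j(x)\leq\frac{n}{k\log k}+k\log M.
\end{equation}

We now choose $k$ to balance the two terms. Let $r=n/\log M\geq1$ and $\ell=\log r+1$, and
take $k=4\sqrt{r/\ell}$. Since $\ell=2\log\sqrt{2r}\leq2\sqrt{2r}$, we have
$k\geq2(2r)^{1/4}$. Thus $k\geq2$ and $\log k\geq\ell/4$, and the right side
of~\eqref{eq:total} is at most
\begin{equation}
\frac{n}{\sqrt{r\ell}}+4\sqrt{\frac r\ell}\,\log M=5\sqrt{\frac{n\log M}{\ell}}.
\end{equation}
Theorem~\ref{thm:weights}, with this value as $W$, finishes the proof.
\end{proof}

For comparison with~\cite{Tag21}, Table~\ref{tab:example} shows the weighting for the set
used as an example there, with $k=4$ for ease of arithmetic. The strings $0011$ and $1111$
part at the first bit, where the split is uneven and their weights are $1/8$ and $8$. The
strings $0011$ and $0001$ part at the third bit, where the split is balanced and both
weights are $1$.

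\begin{table}[ht]
\caption{\label{tab:example}The weighting of $C=\{0000,0001,0011,0111,1111\}$ for $k=4$.
In every row, the fractions $p_j(x)$ multiply to $1/M=1/5$.}
\begin{tabular}{c@{\qquad}c@{\qquad}c}
\hline
$x$ & $p_1(x),\dots,p_4(x)$ & $w_1(x),\dots,w_4(x)$\\
\hline
$0000$ & $4/5,\ 3/4,\ 2/3,\ 1/2$ & $1/8,\ 1,\ 1,\ 1$\\
$0001$ & $4/5,\ 3/4,\ 2/3,\ 1/2$ & $1/8,\ 1,\ 1,\ 1$\\
$0011$ & $4/5,\ 3/4,\ 1/3,\ 1$ & $1/8,\ 1,\ 1,\ 1/8$\\
$0111$ & $4/5,\ 1/4,\ 1,\ 1$ & $1/8,\ 1,\ 1/8,\ 1/8$\\
$1111$ & $1/5,\ 1,\ 1,\ 1$ & $8,\ 1/8,\ 1/8,\ 1/8$\\
\hline
\end{tabular}
\end{table}

We close by explaining why no reordering was needed. Guessing the majority value of every
bit in a fixed order gives the weaker bound $O(\sqrt{n\log M})$~\cite{Kot14}, because a
wrong guess may do no more than halve the candidate set. In~\cite{Kot14,Tag21} the price of
a wrong guess is set by its position in the search, so the balanced bits have to be moved
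to the front, where mistakes are cheap. Our weights depend on the balance of a bit
directly. A balanced bit costs $1$ wherever it occurs, and the high price is paid only when
the candidate set shrinks by a factor of more than $k$.

\end{document}
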